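\documentclass[10pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{On the moment problem for polynomials of Gaussian random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
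A product of three or more independent standard Gaussian random variables shares its moments with infinitely many other distributions.
We show that this ambiguity disappears among Gaussian polynomials: two polynomials of arbitrary degrees, each in finitely many Gaussian variables, have the same distribution if they have the same moments.
This also holds for semialgebraic functions with finite moments, and for random vectors.
The reason is a non-oscillation theorem.
Every finite linear combination of Gaussian measures of one-parameter semialgebraic families either vanishes eventually or is asymptotic to a real exponential times a non-zero power-log series, however many terms cancel.
In particular, the cumulative distribution functions (CDFs) of two such polynomials cross only finitely often.
When the degree and the number of variables are fixed, finitely many moments determine the distribution, with H\"older stability on bounded sets.
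Polynomials in infinitely many variables are not covered.

\medskip
\noindent\textbf{Keywords:} Gaussian polynomial, product distribution, moment problem, power-log series, semialgebraic set, Phragm\'en--Lindel\"of principle

\medskip
\noindent\textbf{AMS subject classifications:} 60E05, 44A60, 62E10, 41A60, 14P10
\end{abstract}

\section{Introduction and motivation}

The moments of a polynomial in Gaussian random variables can always be computed exactly, whereas its distribution rarely can.
Such polynomials describe rank-one measurements of tensors~\cite{SSK}, radio channels with multiple scattering~\cite{Salo}, and generative models with polynomial activations~\cite{CLLZ}.
Stojanac, Suess, and Kliesch~\cite{SSK} studied the basic examples $X=\prod_{i=1}^N g_i$, $Y=X^2$, and $Z=|X|$, where the $g_i$ are independent standard Gaussians.
They expanded the CDFs in power-log series and observed that the moment series of $Y$ diverges for $N\geq 2$.
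The fast growth of the moments is a real obstruction.
The cube $g_1^3$~\cite{Berg}, the product $X$ for $N\geq3$~\cite{SLD}, and every Gaussian polynomial of odd degree at least three~\cite{Slud} have the same moments as infinitely many other distributions.
In applications, however, the competing distribution comes from the same kind of model.
The question is therefore whether two \emph{Gaussian polynomials} can have equal moments and different distributions.

They cannot if the degree is at most two, or if both are homogeneous of the same degree, which is the setting of Gr\"unbaum~\cite{Gruenbaum}.
Chen, Li, Li, and Zhang~\cite{CLLZ} recover quadratic and low-rank polynomial maps from moments under non-degeneracy assumptions.
Assaad~\cite{Assaad} determines an arbitrary polynomial from the joint moments of several correlated copies, which carry more information than the moments of one copy.
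Belkin and Sinha~\cite{BS} reduce to finitely many moments in families that are assumed to be determined by their moments.
On the analytic side, tail expansions are known for homogeneous functions under non-degeneracy conditions~\cite{HKP}.
Lebesgue volumes of semialgebraic families do not oscillate~\cite{CLR,CM}, and asymptotic expansions of certain Gaussian volumes were obtained by Kaiser and Ruppert~\cite{KR}.
To our knowledge, none of these results controls what remains when two Gaussian expansions cancel to all orders.

In this work, we control this remainder and answer the question for all degrees and all finite numbers of variables.
Theorem~\ref{thm:main} gives a non-zero power-log expansion, with a real exponential factor, for every difference of CDFs of semialgebraic functions of Gaussian vectors, unless the difference vanishes eventually.
Hence two such CDFs cross finitely often (Corollary~\ref{cor:cross}).
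It follows that the moments, when finite, determine the distribution within this class (Theorem~\ref{thm:moments}).
No genericity or homogeneity is assumed.
For polynomials of bounded degree in a bounded number of variables, finitely many moments suffice (Corollary~\ref{cor:finite}).

\subsection{Simple case}

We begin with the well-known homogeneous case.

\begin{proposition}\label{prop:simple}
Let $g$ be a standard Gaussian vector in $\R^n$, and let $P,Q$ be homogeneous polynomials of degree $N$.
If $P(g)$ and $Q(g)$ have the same moments, then they have the same distribution.
\end{proposition}

\begin{proof}
The direction $\theta=g/|g|$ is independent of $|g|$, and $P(g)=|g|^NP(\theta)$.
Dividing by the moments of $|g|^N$ shows that $P(\theta)$ and $Q(\theta)$ have the same moments.
They are bounded and thus equal in distribution.
\end{proof}

Lower-order terms destroy this argument, and growth bounds and analyticity cannot replace it.
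Indeed, following Berg~\cite{Berg}, we have
\[
\EE\bigl[g_1^{6k}\e^{\ii\sqrt3 g_1^2/2}\bigr]=\EE[g_1^{6k}]\,2^{-3k-1/2}\e^{\ii\pi(k+1/6)}.
\]
So if $\xi$ has the density
\begin{equation}\label{eq:berg}
\frac{\e^{-x^2/2}}{\sqrt{2\pi}}\Bigl(1+\frac12\sin\Bigl(\frac{\sqrt3x^2}{2}-\frac\pi6\Bigr)\Bigr),
\end{equation}
then $\xi^3$ and $g_1^3$ have the same moments.
Moreover, $\xi$ can be realized as an increasing analytic function of $g_1$ with linear growth.
The next section shows that polynomials cannot produce an oscillation like that in \eqref{eq:berg}, on any exponential scale.

\section{Power-log series expansion for differences of distribution functions}

We use the following notation.
Let $g$ be a standard Gaussian vector in $\R^n$, with $n$ finite.
A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by real polynomial inequalities, and a function is semialgebraic if its graph is.
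We call
\begin{equation}\label{eq:F}
F(t)=\sum_{i=1}^r a_i\,\PP\bigl[(t,g)\in S_i\bigr],\qquad a_i\in\R,\quad S_i\subset\R\times\R^n\text{ semialgebraic},
\end{equation}
a \emph{Gaussian combination}.
The main example is $\PP[P(g)\leq t]-\PP[Q(g)\leq t]$ with semialgebraic $P$ and $Q$.
Different numbers of variables are covered by adding unused coordinates.

As $t\to+\infty$, a function is \emph{moderate} if it is $O(t^C)$ for some $C$, and \emph{flat} if it is $O(t^{-C})$ for every $C$.
It has a \emph{power-log expansion}
\begin{equation}\label{eq:expansion}
f(t)\sim\sum_{j=j_0}^\infty t^{-j/p}\sum_{k=0}^{k_0}c_{jk}(\log t)^k
\end{equation}
if, for every $J$, the difference between $f$ and the sum over $j\leq J$ is $o(t^{-J/p})$.
Here $j_0\in\mathbb Z$, $k_0\in\N_0$, and $c_{jk}\in\R$.
The letter $p$ always denotes a sufficiently divisible positive integer, and $C$ a constant that may change from line to line.

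\begin{theorem}[Gaussian combinations as power-log series]\label{thm:main}
Let $F$ be a Gaussian combination.
Either $F(t)=0$ for all large $t$, or there is a real polynomial $b(t)$ in $t^{1/p}$ such that $\e^{b(t)}F(t)$ has a power-log expansion with at least one non-zero coefficient.
The expansion may be differentiated term by term.
\end{theorem}

The substitutions $t\mapsto-t$ and $t\mapsto t_0\pm1/t$ preserve semialgebraic sets.
The theorem therefore also applies at $-\infty$ and on either side of any point $t_0$.
The series of~\cite{SSK} are instances at $t_0=0$ with $b=0$.
In general, we claim only an asymptotic series.

\begin{corollary}[Finitely many crossings]\label{cor:cross}
For every Gaussian combination $F$, the real line is a finite union of points and open intervals such that, on each interval, $F$ is analytic and each of $F$ and $F'$ is positive, negative, or identically zero.
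In particular, the CDFs of two non-constant polynomials in finitely many Gaussian variables cross finitely often, and so do their densities.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:size} below, $F$ is analytic outside a finite set.
By the above substitutions and the compactness of $[-\infty,\infty]$, it suffices to consider large $t$.
Unless $F$ vanishes there, it is asymptotic to $c\,\e^{-b(t)}t^\lambda(\log t)^k$ with $c\neq0$, which fixes its sign.
Since $F$ is bounded, it also has a limit.
Subtracting this limit gives another Gaussian combination.
Either this combination vanishes for large $t$, or its leading term has $b$ non-constant or $\lambda<0$.
Termwise differentiation then fixes the sign of $F'$.
\end{proof}

The proof of Theorem~\ref{thm:main} has two parts.
The first identifies the true size of $F$.
It is proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Size of a Gaussian combination]\label{lem:size}
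A Gaussian combination $F$ is analytic outside a finite set.
Unless it vanishes for all large $t$, there is a real polynomial $b$ in $t^{1/p}$ such that $f=\e^bF$ is not flat, while $f$ and each of its derivatives are moderate.
\end{lemma}

This lemma comes from a differential equation, and it still allows $f(t)=\cos(t^{2/3})$.
The second part excludes such behavior.
It concerns \emph{constructible} functions, a class that contains the Lebesgue volumes of bounded sets in semialgebraic families.
Appendix~\ref{app:tools} gives the definition and the standard results that we use.

\begin{theorem}[Laplace integrals with cancellation]\label{thm:laplace}
Let $V$ be a real constructible function on $[1,\infty)\times\R$ such that $|V(t,s)|\leq C(t+|s|)^C$ and $V(t,s)=0$ for $s\geq Ct^C$.
If
\[
f(t)=\int_{-\infty}^\infty V(t,s)\,\e^s\dd s
\]
is moderate, then it has a power-log expansion.
\end{theorem}

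The integrand can be exponentially large, so the hypothesis expresses a cancellation.
We need no information about its cause.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $F$ does not vanish eventually, and take $b$ and $f$ from Lemma~\ref{lem:size}.
Define
\[
V(t,s)\coloneqq(2\pi)^{-n/2}\sum_{i=1}^ra_i\operatorname{vol}\bigl\{x:(t,x)\in S_i,\ |x|^2/2\leq b(t)-s\bigr\}.
\]
This function is constructible by (A1) and satisfies the bound and the support condition of Theorem~\ref{thm:laplace}.
Fubini's theorem gives $\int V\e^s\dd s=\e^bF=f$.
Thus $f$ has a power-log expansion, which is non-zero because $f$ is not flat.

For the last claim we use Taylor's formula in the form
\begin{equation}\label{eq:interp}
|v'(t)|\leq\frac2\eps\sup_{[t,t+1]}|v|+\eps\sup_{[t,t+1]}|v''|,\qquad0<\eps\leq1.
\end{equation}
Let $v$ be $f$ minus the partial sum over $j\leq J$.
Then $v=O(t^{-J/p})$ and $v''=O(t^C)$, where the exponent $C\geq0$ does not depend on $J$.
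Hence $v'=O(t^{(C-J/p)/2})$ for $J\geq0$.
As $J$ is arbitrary, $f'$ has the differentiated expansion.
The argument can be repeated for higher derivatives.
\end{proof}

It remains to prove Theorem~\ref{thm:laplace}.
We replace the part of the integral where $\e^s$ is large by an integral along a complex ray where it is small.
This is done one scale $s\asymp t^\beta$ at a time, starting with the largest.
Using the Phragm\'en--Lindel\"of principle scale by scale is in the spirit of Ilyashenko's work on limit cycles~\cite{Ilyashenko} and of the relative Watson lemma of Malgrange and Ramis~\cite{MR}.

Let $0\leq\beta<\alpha$ be rational and $\rho,\delta>0$.
A function of $(t,\sigma)$ is \emph{annular} on $\rho t^\beta\leq\sigma\leq\delta t^\alpha$ if, on this range and for large $t$, it is a finite sum of terms
\begin{equation}\label{eq:annular}
t^\lambda\sigma^\mu(\log t)^k(\log\sigma)^l\;U\bigl(t^{-1/p},(t^\beta/\sigma)^{1/p},(\sigma/t^\alpha)^{1/p}\bigr).
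\end{equation}
Here $\lambda,\mu\in\Q$, $k,l\in\N_0$, and $U(x,y,z)$ is a power series that converges in a neighborhood of $\{x=0,\ |y|\leq\rho^{-1/p},\ |z|\leq\delta^{1/p}\}$.
Such a function extends holomorphically in $(\log t,\log\sigma)$ to the region where $|t|$ is large and $\rho|t|^\beta\leq|\sigma|\leq\delta|t|^\alpha$.
The extension is $O(|t|^C)$ as long as $\arg t$ and $\arg\sigma$ stay bounded.

\begin{lemma}[Decomposition into scales]\label{lem:scales}
Let $V$ be as in Theorem~\ref{thm:laplace}.
There are rationals $0=\beta_0<\dots<\beta_m$ with $m\geq1$, and constants $0<\delta<\rho$, such that, for large $t$,
\begin{enumerate}
\item $V$ is annular in $\sigma=s$ on $\rho t^{\beta_j}\leq s\leq\delta t^{\beta_{j+1}}$ for each $j<m$,
\item $V$ is annular in $\sigma=-s$ on $\rho\leq-s\leq\delta t^{\beta_1}$,
\item $V(t,s)=0$ for $s\geq\rho t^{\beta_m}$.
\end{enumerate}
\end{lemma}

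We write $V_j$ for the holomorphic extension from the $j$-th range in item 1.
We also set $V_m\coloneqq0$ and $\beta_{m+1}\coloneqq\beta_m+1$.

For a compact set $\Gamma\subset\mathbb C$, let $\K(\Gamma)$ be the class of functions $H$ that are holomorphic for large $|w|$ with $|\arg w|\leq3\pi/4$ and satisfy, uniformly there,
\[
\log|H(w)|\leq\max_{u\in\Gamma}\Re(uw)+o(|w|).
\]
The \emph{indicator} of such a function is $h_H(\phi)\coloneqq\limsup_{r\to\infty}r^{-1}\log|H(r\e^{\ii\phi})|$.
It satisfies
\begin{equation}\label{eq:trivial}
h_H(\phi)\leq\max_{u\in\Gamma}\Re(u\e^{\ii\phi}),
\end{equation}
and the indicator of a sum is at most the maximum of the indicators.
Between the annular ranges, $V$ may have singularities that cluster on smaller scales.
The next lemma contains all that we need about these parts.

\begin{lemma}[Continuation on one scale]\label{lem:cont}
Let $V$ be as in Theorem~\ref{thm:laplace}, let $\gamma>0$ be rational, and let $0<\eps<R$.
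As a function of $w=t^\gamma$, the integral $\int_{\eps w}^{Rw}V(t,s)\e^s\dd s$ extends to an element of $\K([\eps,R])$.
\end{lemma}

Lemmas~\ref{lem:scales} and~\ref{lem:cont} are proved in Appendix~\ref{app:proofs}.
We now come to the central step.
Put $\omega\coloneqq\e^{3\pi\ii/4}$ and $R\coloneqq3\rho$.

\begin{lemma}[Descent through the scales]\label{lem:descent}
Suppose that $G(t)\coloneqq\int_0^\infty V(t,s)\e^s\dd s$ is moderate.
For each $j\in\{0,\dots,m\}$ there is $\eta>0$ such that, for real $t\to\infty$,
\begin{equation}\label{eq:descent}
G(t)=\int_0^{Rt^{\beta_j}}V\e^s\dd s+\int_{Rt^{\beta_j}}^{\delta\omega t^{\beta_{j+1}}}V_j\,\e^s\dd s+O\bigl(\e^{-\eta t^{\beta_{j+1}}}\bigr).
\end{equation}
The second integral is taken along any path in $\{\rho t^{\beta_j}\leq|s|\leq\delta t^{\beta_{j+1}},\ 0\leq\arg s\leq3\pi/4\}$.
\end{lemma}

\begin{proof}
For $j=m$ the claim is item 3 of Lemma~\ref{lem:scales}.
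Assume that it holds for some $j\geq1$, and put $w=t^{\beta_j}$.
For $0<\eps\leq\delta$ define the following integrals along straight segments:
\[
M_\eps(w)\coloneqq\int_{\eps w}^{Rw}V\e^s\dd s,\qquad
H(w)\coloneqq\int_{Rw}^{(-1+\ii)Rw}V_j\,\e^s\dd s,\qquad
E_\eps(w)\coloneqq\int_{\eps w}^{\delta\omega w}V_{j-1}\,\e^s\dd s.
\]
The segment $[R,(-1+\ii)R]$ has distance $R/\sqrt5>\rho$ from the origin, and $[\eps,\delta\omega]$ lies in $0<|u|\leq\delta$.
Hence the last two integrals are defined for large complex $w$.
Lemma~\ref{lem:cont} and the substitution $s=uw$ give
\[
M_\eps\in\K([\eps,R]),\qquad H\in\K([R,(-1+\ii)R]),\qquad E_\eps\in\K([\eps,\delta\omega]).
\]
The reflected function $H^*(w)\coloneqq\overline{H(\bar w)}$ belongs to $\K([R,(-1-\ii)R])$.

In \eqref{eq:descent}, choose the path that follows the segment of $H$ and then the ray $\arg s=3\pi/4$.
On this part of the ray, $\Re s\leq-Rw$.
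Therefore, for real $w$,
\begin{equation}\label{eq:real}
M_\eps+H=G-\int_0^{\eps w}V\e^s\dd s+O(t^C\e^{-Rw}).
\end{equation}
The first two terms on the right are real and of size $O(t^C\e^{\eps w})$, and $M_\eps$ is real.
Taking complex conjugates and imaginary parts in \eqref{eq:real}, we get
\begin{equation}\label{eq:zero}
h_{M_\eps+H^*}(0)\leq\eps,\qquad h_{H-H^*}(0)\leq-R.
\end{equation}
Since $\Re(u\e^{-\ii\pi/2})=\Im u$, the bound \eqref{eq:trivial} gives
\begin{equation}\label{eq:half}
h_{M_\eps+H^*}(-\pi/2)\leq0,\qquad h_{H-H^*}(-\pi/2)\leq R.
\end{equation}
Applying the trigonometric convexity (A5) to \eqref{eq:zero} and \eqref{eq:half} yields
\begin{equation}\label{eq:quarter}
h_{M_\eps+H^*}(-\pi/4)\leq\eps/\sqrt2,\qquad h_{H-H^*}(-\pi/4)\leq0.
\end{equation}

Now consider
\[
L\coloneqq M_\eps+H-E_\eps.
\]
For $\eps'<\eps$ and large real $w$, both $M_{\eps'}-M_\eps$ and $E_{\eps'}-E_\eps$ equal $\int_{\eps'w}^{\eps w}V_{j-1}\e^s\dd s$, the latter by Cauchy's theorem.
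By analytic continuation, $L$ does not depend on $\eps$ for large $|w|$.
From \eqref{eq:trivial} we have $h_{E_\eps}(-\pi/4)\leq\eps/\sqrt2$.
Combining this with \eqref{eq:quarter} and letting $\eps\to0$, we obtain
\[
h_L(-\pi/4)\leq0.
\]
Next, fix $\eps=\delta$.
The endpoints of the three segments are non-zero and have argument $0$ or $3\pi/4$.
Each of them satisfies $\Re(u\e^{5\pi\ii/8})<0$, so \eqref{eq:trivial} gives
\[
h_L(5\pi/8)<0.
\]
The angle between these two directions is $7\pi/8<\pi$.
Another application of (A5) shows that $h_L(0)<0$.
Thus $L$ is exponentially small on the real axis, and \eqref{eq:real} becomes
\[
G=\int_0^{\delta w}V\e^s\dd s+E_\delta+O(\e^{-\eta w})
\]
for some $\eta>0$.
Since $V=V_{j-1}$ on $[Rt^{\beta_{j-1}},\delta w]$, this is \eqref{eq:descent} for $j-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
The integral over $s<0$ is moderate, and hence so is $G$.
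The integral over $s<-\delta t^{\beta_1}$ is flat.
By Lemma~\ref{lem:descent} with $j=0$, the function $f$ differs by a flat function from
\begin{equation}\label{eq:three}
\int_{-R}^RV\e^s\dd s+\int_{-\delta t^{\beta_1}}^{-R}V\e^s\dd s+\int_R^{\delta\omega t^{\beta_1}}V_0\,\e^s\dd s.
\end{equation}
The first term is constructible by (A1), so it is a convergent power-log series.
In the third term, we integrate along the segment from $R$ to $(-1+\ii)R$ and then along the ray $\arg s=3\pi/4$.
The second and third terms then run over initial parts of fixed paths on which $|\e^s|\leq C\e^{-|s|/2}$.
Their amplitudes are sums of terms \eqref{eq:annular} with $\beta=0$ and $\alpha=\beta_1$.

Expand each $U$ in its first and third arguments, keeping the terms of total order less than $J$.
The remainder is $O(t^{-J\min(1,\beta_1)/p}|s|^{J/p})$.
Each retained term of the amplitude has the form $t^\lambda(\log t)^kv(s)$, where $v$ grows at most polynomially.
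Here the exponents $\lambda$ have a common denominator and $k$ is bounded, both independently of $J$.
Extending the integrals of these terms to infinity changes them by flat functions.
Since $J$ is arbitrary, \eqref{eq:three} has an expansion of the form \eqref{eq:expansion}.
Its coefficients are real because $f$ is real.
\end{proof}

\section{Moments and uniqueness of distributions}

By a classical argument, a non-zero function with finitely many sign changes cannot be orthogonal to infinitely many powers on the half-line.
Corollary~\ref{cor:cross} therefore gives more than uniqueness from all moments.

\begin{theorem}[Moments determine the distribution]\label{thm:moments}
Let $A$ and $B$ be semialgebraic functions of finitely many standard Gaussian variables, with finite moments of all orders.
In particular, they may be polynomials of arbitrary degrees.
\begin{enumerate}
\item If $A$ and $B$ are real-valued and $\EE A^k=\EE B^k$ for infinitely many even and infinitely many odd $k\in\N$, then they have the same distribution.
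\item If $A$ and $B$ take values in $\R^\ell$ and have the same mixed moments, then they have the same distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
For $t>0$ consider the Gaussian combinations
\[
F_\pm(t)\coloneqq\bigl(\PP[A>t]-\PP[B>t]\bigr)\pm\bigl(\PP[A<-t]-\PP[B<-t]\bigr).
\]
They satisfy
\[
\EE A^k-\EE B^k=k\int_0^\infty t^{k-1}F_\pm(t)\dd t,
\]
with the upper sign for even $k$ and the lower sign for odd $k$.
Let $F$ be either of them.
By Corollary~\ref{cor:cross}, there are points $0<t_1<\dots<t_r$, possibly none, such that $F(t)\prod_i(t-t_i)$ is almost everywhere non-negative or almost everywhere non-positive on $(0,\infty)$.

Choose $r+1$ exponents $k$ with $\int_0^\infty t^{k-1}F\dd t=0$.
Some non-zero linear combination $q$ of the corresponding powers $t^{k-1}$ vanishes at $t_1,\dots,t_r$.
By Descartes' rule of signs, these zeros are simple and $q$ has no other positive zero.
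So $qF$ has one sign almost everywhere, and its integral is zero.
Hence $F=0$ almost everywhere.
As this holds for both $F_+$ and $F_-$, the first claim follows.

For the second claim, apply the first to $\langle v,A\rangle$ and $\langle v,B\rangle$ for every $v\in\R^\ell$, and use the Cram\'er--Wold theorem.
\end{proof}

\begin{remark}
A polynomial in finitely many Gaussian variables has the distribution of $X=\prod_{i=1}^Ng_i$ if and only if its odd moments vanish and its moment of order $2k$ equals $[(2k-1)!!]^N$ for all $k$.
None of the other solutions of this moment problem can be generated by a semialgebraic function of a Gaussian vector.
\end{remark}

For polynomials, the argument of Belkin and Sinha~\cite{BS} now applies without a determinacy assumption.
We write $W_2$ for the quadratic Wasserstein distance.

\begin{corollary}[Finitely many moments suffice]\label{cor:finite}
For all $n,N\in\N$ there is $K=K(n,N)$ with the following property.
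For every $\ell$ there are $C,\theta>0$, depending only on $n,N,\ell$, such that
\begin{equation}\label{eq:holder}
W_2\bigl(P(g),Q(g)\bigr)\leq C\max_{\kappa\in\N_0^\ell,\ |\kappa|\leq K}\bigl|\EE P(g)^\kappa-\EE Q(g)^\kappa\bigr|^\theta
\end{equation}
for all polynomial maps $P,Q\colon\R^n\to\R^\ell$ of degree at most $N$ with $\EE|P(g)|^2\leq1$ and $\EE|Q(g)|^2\leq1$.
In particular, by scaling, the moments up to order $K$ determine the distribution among all polynomial maps with these $n$ and $N$.
\end{corollary}

\begin{proof}
First let $\ell=1$.
The differences $\EE P(g)^k-\EE Q(g)^k$ are polynomials in the coefficients of $(P,Q)$.
By Hilbert's basis theorem, the ideal that they generate is already generated by those with $k\leq K$, for some $K$.
If these vanish, then the distributions agree by Theorem~\ref{thm:moments}.
By taking linear combinations of the components, the same $K$ works for every $\ell$.

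Let $\mathcal Z$ be the algebraic set of pairs whose mixed moments agree up to order $K$.
Give the space of pairs the Euclidean norm $(\EE|P(g)|^2+\EE|Q(g)|^2)^{1/2}$.
Each pair in $\mathcal Z$ has equal distributions, so the triangle inequality bounds the left side of \eqref{eq:holder} by $\sqrt2\operatorname{dist}((P,Q),\mathcal Z)$.
This distance and the maximum in \eqref{eq:holder} are continuous semialgebraic functions with the same zeros.
The claim is now \L ojasiewicz's inequality on a compact semialgebraic set~\cite[Corollary 2.6.7]{BCR}.
\end{proof}

Although the moment series may diverge, it yields an exact test for equality in distribution.

\begin{corollary}[Equality in distribution is decidable]
There is an algorithm that, given $P,Q\in\Q[x_1,\dots,x_n]$, decides whether $P(g)$ and $Q(g)$ have the same distribution.
\end{corollary}

\begin{proof}
Put $\Theta=zP(x)-|x|^2/2$.
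By (A3) there is an identity $\mathcal L\e^\Theta=\sum_i\partial_{x_i}(p_i\e^\Theta)$ with a non-zero operator $\mathcal L(z,\partial_z)$.
It can be found by solving linear systems over $\Q$ for increasing degree bounds.
Expanding in $z$ and integrating over $x$ shows that $\mathcal L$ annihilates the formal series $\sum_k\EE[P(g)^k]z^k/k!$.
Do the same for $Q$ and compute a non-zero common left multiple of the two operators.
It gives a linear recurrence with polynomial coefficients for the rational numbers $(\EE P(g)^k-\EE Q(g)^k)/k!$.
Beyond the last integer zero of the leading coefficient, each of these numbers is a linear combination of its predecessors.
So a computable finite number of tests decides whether they all vanish, and Theorem~\ref{thm:moments} applies.
\end{proof}

\begin{remark}[The number of variables]\label{rem:infinite}
The cumulants of $\sum_{i=1}^n\lambda_ig_i^2$ are fixed non-zero multiples of the power sums of the $\lambda_i$.
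The first $n-1$ power sums do not determine $n$ distinct real numbers, so $K(n,N)\geq n$ for $N\geq2$.

Corollary~\ref{cor:cross} is false for infinitely many variables, already in degree two.
A form $\sum_i\lambda_ig_i^2$ with $r$ positive coefficients, and all others zero, has a CDF of order $t^{r/2}$ as $t\searrow0$.
Start with two such forms of ranks one and two, and add two new positive coefficients to each in turn.
Every step reverses the sign of the difference of the CDFs near zero.
Choose the new coefficients summable and so small that the strict inequalities at all previously selected points persist in the limit.
The limiting CDFs then cross infinitely often.
\end{remark}

\section{Conclusion and outlook}

Up to a real exponential factor, power-log series describe all finite linear combinations of CDFs of semialgebraic functions of Gaussian vectors.
Because the description survives arbitrary cancellation, two such CDFs cross finitely often.
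As a consequence, polynomials of any degree in finitely many Gaussian variables are distinguished in distribution by their moments, including those that are indeterminate in the classical sense.

Several questions remain open.
We have no explicit upper bound for $K(n,N)$.
We also do not know whether the number of crossings is bounded in terms of $n$ and $N$ alone.
Finally, our method does not decide whether moments determine the distribution among polynomials of arbitrary degree in infinitely many Gaussian variables.
By Remark~\ref{rem:infinite}, finiteness of the number of crossings is not available there.

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Appendix~\ref{app:tools} states the known results on which the proofs rest.
Appendix~\ref{app:proofs} contains the proofs of Lemmas~\ref{lem:size}, \ref{lem:scales}, and~\ref{lem:cont}.

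\subsection{Introduction to constructible and holonomic functions}\label{app:tools}

A function is \emph{globally subanalytic} if it is definable in the real field with restricted analytic functions.
This class is closed under composition.
It contains the semialgebraic functions and the restriction of $\exp$ to any bounded interval.
A \emph{constructible} function is a finite sum of finite products of globally subanalytic functions and logarithms of positive globally subanalytic functions.
A \emph{Puiseux function} is a series $\sum_{j\geq j_0}c_jt^{-j/p}$ with real coefficients that converges for large $t$.
It extends holomorphically in $\log t$ to all large $|t|$.

\begin{itemize}
\item[(A1)] \emph{Integration}~\cite{CLR,CM}.
If $v(y,x)$ is constructible and integrable in $x$ for every $y$, then $\int v(y,x)\dd x$ is constructible.
For large $t$, a globally subanalytic function of one variable is a Puiseux function.
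Hence a constructible one is a polynomial in $\log t$ with Puiseux coefficients.

\item[(A2)] \emph{Preparation}~\cite{Parusinski,LR}; see also~\cite{CM}.
Let finitely many globally subanalytic functions of $(t,s)$ be given.
For large $t$, finitely many Puiseux functions cut the $s$-axis into open intervals, called \emph{cells}, with the following property.
Each cell has a Puiseux \emph{center} $c(t)$ such that $\sigma=|s-c(t)|$ is positive on the cell, and each given function equals $a(t)\sigma^\mu U(\psi)$ there.
Here $a$ is Puiseux, $\mu\in\Q$, and $\psi$ is a finite tuple of functions
\[
\psi_i=a_i(t)\sigma^{\mu_i},\qquad a_i\text{ Puiseux},\quad\mu_i\in\Q,
\]
that are bounded on the cell.
The function $U$ is analytic and non-zero near the closure of the image of $\psi$.

Taking logarithms and products, we see that a constructible function is, on each cell, a finite sum of terms
\begin{equation}\label{eq:prepared}
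t^\lambda\sigma^\mu(\log t)^k(\log\sigma)^l\,U(\psi),\qquad\lambda,\mu\in\Q,\quad k,l\in\N_0,
\end{equation}
with $U$ analytic near that closure.
Bounded Puiseux factors have been included in $\psi$.

\item[(A3)] \emph{Holonomicity}~\cite{Bernstein,Oaku}.
For real polynomials $p_1,\dots,p_k$ in $(t,x)$, the integral of $\e^{-|x|^2/2}$ over $\{x:p_1>0,\dots,p_k>0\}$ satisfies, as a distribution in $t$, a non-trivial homogeneous linear differential equation with polynomial coefficients.
This property is preserved by linear combinations.
Moreover, for $\Theta\in\Q[z,x]$ there are a non-zero operator $\mathcal L\in\Q[z]\langle\partial_z\rangle$ and polynomials $p_i\in\Q[z,x]$ with $\mathcal L\e^\Theta=\sum_i\partial_{x_i}(p_i\e^\Theta)$.

\item[(A4)] \emph{Hukuhara--Turrittin theorem}~\cite[Section 19]{Wasow}.
A linear differential system with rational coefficients has, for large real $t$, a fundamental matrix $\Phi(t)\operatorname{diag}(\e^{q_1(t)},\dots,\e^{q_d(t)})$.
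The $q_i$ are complex polynomials in $t^{1/p}$, and $\Phi$ and $\Phi^{-1}$ are moderate.

\item[(A5)] \emph{Trigonometric convexity}~\cite[Chapter I]{Levin}.
Let $H$ be holomorphic with $|H(w)|\leq\e^{C|w|}$ for large $|w|$ in the sector $\phi_1\leq\arg w\leq\phi_2$, where $0<\phi_2-\phi_1<\pi$.
If $h_H(\phi_1)\leq h_1$ and $h_H(\phi_2)\leq h_2$ with real $h_1,h_2$, then
\[
h_H(\phi)\leq\frac{h_1\sin(\phi_2-\phi)+h_2\sin(\phi-\phi_1)}{\sin(\phi_2-\phi_1)},\qquad\phi_1\leq\phi\leq\phi_2.
\]
This is the Phragm\'en--Lindel\"of principle applied to $H$ times an exponential.
Removing a bounded part of the sector does not affect it.
\end{itemize}

\subsection{Proofs of Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The boundary of each $S_i$ in \eqref{eq:F} has dimension at most $n$.
Its fiber over $t$ is therefore a null set in $\R^n$ for all but finitely many $t$.
By dominated convergence, $F$ is continuous outside a finite set.
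Up to a null set, each $S_i$ is a finite disjoint union of sets given by strict polynomial inequalities.
By (A3), $F$ solves a linear differential equation of some order $d\geq1$ with polynomial coefficients.
So it is analytic away from its discontinuities and the zeros of the leading coefficient.

Suppose that $F$ does not vanish eventually.
By (A4),
\[
y\coloneqq(F,F',\dots,F^{(d-1)})^{\mathsf T}=\Phi\operatorname{diag}(\e^{q_1},\dots,\e^{q_d})\,v
\]
for a constant vector $v\neq0$.
Among the $\Re q_i$ with $v_i\neq0$, let $-b$ be the largest one for large $t$.
Then
\begin{equation}\label{eq:twosided}
t^{-C}\leq\e^{b(t)}|y(t)|\leq t^C
\end{equation}
for large $t$.
Every derivative of $F$ is a linear combination of the entries of $y$ whose coefficients are rational functions.
Hence $f=\e^bF$ and each of its derivatives are moderate.
If $f$ were flat, then \eqref{eq:interp}, with $\eps$ a large negative power of $t$, would show that all its derivatives are flat.
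Then $\e^by$ would be flat, contradicting \eqref{eq:twosided}.
\end{proof}

The remaining two lemmas use the following consequence of (A2).

\begin{lemma}\label{lem:aux}
Let $V$ be constructible, let $s_0$ be a Puiseux function, and put $\tau=\pm(s-s_0(t))$ with a fixed sign.
Let $0\leq\beta<\alpha$ be rational.
Suppose that the range $\rho t^\beta\leq\tau\leq\delta t^\alpha$ lies in one cell, with center $c$, and that $|c-s_0|$ is either $O(t^\beta)$ or at least of order $t^\alpha$.
After increasing $\rho$ and decreasing $\delta$, the function $V$ is annular in $\tau$ on this range.
\end{lemma}

\begin{proof}
Put $x=t^{-1/p}$, $y=(t^\beta/\tau)^{1/p}$, and $z=(\tau/t^\alpha)^{1/p}$.
By a \emph{unit} we mean a convergent power series in $x,y,z$ with positive constant term.
In the two cases we have, respectively,
\[
\sigma=\tau\Bigl(1\mp\frac{c-s_0}{t^\beta}\,y^p\Bigr),\qquad
\sigma=|c-s_0|\Bigl(1\mp\frac{t^\alpha}{c-s_0}\,z^p\Bigr).
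\]
Thus $\sigma$ is a unit times either $\tau$ or a power of $t$.
Every non-zero $\psi_i$ is consequently a unit times $\pm t^\lambda\tau^\mu$.
Boundedness at the two ends of the range forces $\lambda+\mu\beta\leq0$ and $\lambda+\mu\alpha\leq0$.
We can write $t^\lambda\tau^\mu$ as $t^{\lambda+\mu\alpha}z^{p\mu}$ if $\mu\geq0$, and as $t^{\lambda+\mu\beta}y^{-p\mu}$ if $\mu<0$.
In both cases this is a monomial in $x,y,z$ with non-negative integer exponents.

So $\psi$ is a convergent power series in $x,y,z$.
Its constant term is its limit along $\tau=t^{(\alpha+\beta)/2}$, which lies in the closure of its image.
Hence each $U(\psi)$ in \eqref{eq:prepared} is a convergent power series in $x,y,z$ as well.
Substituting the expression for $\sigma$ into the other factors of \eqref{eq:prepared} gives the form \eqref{eq:annular}.
The convergence requirement holds for large $\rho$ and small $\delta$.
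\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Apply (A2) to $V$.
Let the $\beta_j$ consist of $0$, all positive leading exponents of the cell boundaries and centers, and a positive integer larger than the exponent in the support condition.
For large $\rho$ and small $\delta$, item 3 holds, and none of the ranges in items 1 and 2 meets a cell boundary.
In absolute value, every center is either $O(t^{\beta_j})$ or at least of order $t^{\beta_{j+1}}$.
Lemma~\ref{lem:aux} with $s_0=0$ gives items 1 and 2.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Cut $[\eps w,Rw]$ at the cell boundaries and, inside each cell, at $\sigma=1$.
For large $t$, this gives finitely many pieces with Puiseux endpoints.
On a piece with $\sigma\geq1$, the extreme values of $\sigma$ have orders $t^\beta$ and $t^\alpha$ with $0\leq\beta\leq\alpha$.
If $\beta<\alpha$, then Lemma~\ref{lem:aux} with $s_0=c$ splits it into an annular piece and two pieces on which $\sigma$ has a fixed order.
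It suffices to treat each resulting piece.

Let $s_1(t)$ and $s_2(t)$ be its endpoints.
We continue them to complex $w$ by $\log t=\gamma^{-1}\log w$, so that $\arg t$ stays bounded.
Since $s_i/w$ is a bounded Puiseux function,
\begin{equation}\label{eq:ends}
s_i(t)=u_iw+o(|w|),\qquad u_i\in[\eps,R],
\end{equation}
uniformly in the sector.

\emph{Pieces with $\sigma\leq1$.}
The integral equals $\e^{s_1}\int_0^{s_2-s_1}V(t,s_1+v)\e^v\dd v$.
Here $v$ is bounded, so the last integral is constructible by (A1).
It therefore extends holomorphically and is $O(|t|^C)$ in the sector.
The required bound follows from \eqref{eq:ends}.

\emph{Pieces with $\sigma$ of fixed order $t^\beta$.}
Substitute $s=s_1+v(s_2-s_1)$ with $v\in[0,1]$.
Then $\sigma/t^\beta$ is an analytic function of $(t^{-1/p},v)$ near $\{0\}\times[0,1]$, and it is positive on this set.
We have $\psi_i=a_i(t)t^{\beta\mu_i}(\sigma/t^\beta)^{\mu_i}$, where $a_i(t)t^{\beta\mu_i}$ is bounded and hence a power series in $t^{-1/p}$.
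So $\psi$ is analytic near $\{0\}\times[0,1]$ and maps this set into the closure of its image on the cell.
By \eqref{eq:prepared}, $V$ extends holomorphically in $\log t$ and is $O(|t|^C)$, uniformly in $v$.
The bound follows from $\Re s\leq\max(\Re s_1,\Re s_2)$ and \eqref{eq:ends}.

\emph{Annular pieces $\rho t^\beta\leq\sigma\leq\delta t^\alpha$.}
The length of the piece is $O(t^\gamma)$, so $\beta<\alpha\leq\gamma$.
For complex $t$, integrate the holomorphic extension of $V$ from $\sigma=\rho t^\beta$ along the circle $|\sigma|=\rho|t|^\beta$ until the argument is $\alpha\arg t$, and then radially to $\delta t^\alpha$.
In the coordinate $\log\sigma$ the domain is a strip.
The integral is therefore independent of the path, and it is holomorphic in $\log t$.
The amplitude and the length of the path are $O(|t|^C)$.
In the $s$-plane, the path stays within $O(|t|^\beta)=o(|w|)$ of the segment $[s_1,s_2]$.
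Once more, the bound follows from \eqref{eq:ends}.
\end{proof}

\end{document}
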